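\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Hbar}{\overline{\mathcal{H}}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\SL}{\mathrm{SL}_d(\mathbb{R})}
\newcommand{\Fl}{\mathrm{Fl}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inter}{int}

\begin{document}
\title{Sign Patterns and Strictly Minimal Control Families\\ for Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duan and Cai proved that compositions of affine and ReLU flows approximate all orientation-preserving diffeomorphisms of $\R^d$, $d\ge2$, uniformly on compact sets. They asked for the strictly minimal families inside the coordinate basis of these fields. We answer this question for all subfamilies of $\cE=\{\pm E_{ij}x,\pm e_i,\pm\ReLU\}$, with flows running forward in time only. A subfamily is universal in this sense if and only if two conditions hold. It must contain a constant, a nonlinear, a volume-contracting and a volume-expanding field. Its signed interaction graph must be strongly connected and not of cooperative, competitive or cyclic feedback type. Every such subfamily reproduces each affine or ReLU flow exactly on compact sets with $O(d^4)$ of its own flows. For $d\ge3$, the sizes of the strictly minimal subfamilies are exactly $d+4,\dots,2d+1$. An explicit family of size $d+4$ needs only $O(d^2)$ flows, which is the optimal order even for the whole of $\cE$. We also classify the subfamilies that are universal for $L^p$ approximation and for interpolation, and we extend the approximation criteria to sign-constrained recurrent networks with any nondecreasing, nonaffine Lipschitz activation.
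\end{abstract}

\section{Introduction}

A deep residual network can be modeled as a composition of flows whose vector fields are drawn from a control family. A basic question is how small this family can be before the universal approximation property (UAP) is lost. Sufficient conditions are known for affine invariant families and for neural ODEs \cite{LLS,CLLS,RZ}. Duan and Cai \cite{DC} showed that one nonlinear field is enough. Let $\cF_0$ be the set of affine fields on $\R^d$, $d\ge2$, and let ReLU act coordinatewise. Then both
\[
\cF_1=\cF_0\cup\{\ReLU\}\qquad\text{and}\qquad\cF_2=\cF_0\cup\{\pm\ReLU\}
\]
approximate every orientation-preserving (OP) diffeomorphism uniformly on compact sets. Later work determined which fields can replace ReLU. After the partial results of \cite{CD}, Cai and Tai \cite{CT} proved that $\cF_0\cup\{\pm f\}$, with $f$ Lipschitz, is universal exactly when $f$ has nonconstant divergence. They also treated convolutional linear controls. In these results every linear control can be used with both signs.

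The span of $\cF_1$ has the finite basis $\cF_1^*=\{E_{ij}x,\ e_i,\ \ReLU\}$, where the $E_{ij}$ are the matrix units and the $e_i$ are the coordinate vectors. In \cite[Sec.~IV-B]{DC} the problem is posed of finding its \emph{strictly minimal} subfamilies, those that are universal but cease to be so when any one field is removed. Flows run forward in time, so $f$ and $-f$ are different resources. In fact $\cF_1^*$ itself is not universal until some negatives are added (Section~\ref{sec:real}). We therefore study
\[
\cE=\{\pm E_{ij}x:1\le i,j\le d\}\cup\{\pm e_i:1\le i\le d\}\cup\{\pm\ReLU\}
\]
and ask: \emph{which subfamilies of $\cE$ are universal, and how much depth is lost by using them?}

Three sign structures are known to restrict dynamics. Cooperative systems preserve an order, competitive systems preserve one in backward time \cite{Smith}, and monotone cyclic feedback systems have an integer-valued Lyapunov function \cite{MPS,MPSell}. We prove that, among strongly connected sign patterns, no other structure obstructs universality. For example, when $d\ge3$ the family
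\begin{equation}\label{eq:Fcirc}
\cF_\circ=\{x_1e_2,\ x_2e_3,\ \dots,\ x_{d-1}e_d,\ \pm x_de_1,\ e_1,\ \pm\ReLU\}
\end{equation}
of $d+4$ fields is universal, and no smaller subfamily of $\cE$ is.

The paper makes four contributions, all for $d\ge2$.
\begin{enumerate}
\item We determine which sets of elementary matrices with prescribed signs generate $\SL$ as a semigroup. Whenever they do, $32d^4$ factors suffice (Theorem~\ref{th:linear}).
\item We classify the subfamilies of $\cE$ that are universal for interpolation, for $L^p$ approximation and for uniform approximation. The three classes are different (Theorem~\ref{th:class}).
\item For uniform approximation, we find all sizes of strictly minimal subfamilies of $\cE$. For $d\ge3$, the smallest size and the optimal order of depth overhead are both attained by $\cF_\circ$ (Theorem~\ref{th:min}).
\item We classify the universal sign constraints on $W$ in $\dot x=-x+W(t)\sigma(x)+b(t)$, for every nondecreasing, nonaffine Lipschitz activation $\sigma$ (Theorem~\ref{th:net}).
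\end{enumerate}

The closest earlier work on the linear question comes from bilinear control. Jurdjevic and Kupka \cite{JK} gave sufficient sign conditions for controllability, Sachkov \cite{Sach} described the systems with an invariant orthant, and Wang et al.\ \cite{Wang} gave graph criteria for controls of unrestricted sign. San Martin and Tonelli \cite{ST} studied semigroups through their action on flag manifolds, and we adopt their viewpoint. Castelani et al.\ \cite{CCSV} showed that a subsemigroup of $\SL$ with nonempty interior is proper exactly when it preserves a cone in some exterior power. Weiss and Margaliot \cite{WM} found the sign patterns that preserve the standard orthant of an exterior power. To our knowledge, these works give neither the complete list of generating sign patterns nor a bound on the number of factors.

Section~\ref{sec:main} states the results and Section~\ref{sec:proof} proves them. Section~\ref{sec:disc} discusses consequences and limitations, and Section~\ref{sec:concl} concludes. Three auxiliary proofs are in the Appendix.

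\section{Notations and main results}\label{sec:main}

\subsection{Universal approximation and interpolation}

Throughout, $d\ge2$, $1\le p<\infty$, $\|\cdot\|$ is the maximum norm, $K=[-1,1]^d$, and $y_+=\max(y,0)$. Constants in $O(\cdot)$ bounds on numbers of flows are absolute. A \emph{control family} $\cF$ is a set of globally Lipschitz fields on $\R^d$. With $\phi_f^t$ denoting the flow of $f$, put
\[
\cH_n(\cF)=\{\phi_{f_m}^{t_m}\circ\dots\circ\phi_{f_1}^{t_1}:\ m\le n,\ f_i\in\cF,\ t_i\ge0\},\qquad \cH(\cF)=\bigcup_n\cH_n(\cF).
\]
Let $\Hbar(\cF)$ be the closure of $\cH(\cF)$ under locally uniform convergence. It is closed under composition.

\begin{definition}
A control family $\cF$
\begin{enumerate}
\item has the \emph{$C$-UAP} if $\Hbar(\cF)$ contains every OP diffeomorphism of $\R^d$;
\item has the \emph{$L^p$-UAP} if, for every compact $\Omega$, every continuous map $\R^d\to\R^d$ is a limit in $L^p(\Omega)$ of elements of $\cH(\cF)$;
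\item has the \emph{universal interpolation property} (UIP) if, for any distinct $x^1,\dots,x^m$ and any distinct $y^1,\dots,y^m$, some $\phi\in\cH(\cF)$ satisfies $\phi(x^r)=y^r$ for all $r$;
\item \emph{simulates $\cF_2$ with factor $c$} if, for every $n$ and every compact $\Omega$, each map in $\cH_n(\cF_2)$ coincides on $\Omega$ with a map in $\cH_{cn}(\cF)$.
\end{enumerate}
\end{definition}

We use the theorem of Duan and Cai that $\cF_2$ has the $C$-UAP \cite[Theorem~3]{DC}.

\subsection{Control families and signed graphs}

A \emph{signed graph} $\Gamma$ on $\{1,\dots,d\}$ is a set of \emph{arcs} $(j\to i,s)$ with $i\ne j$ and $s=\pm1$. Forgetting the direction of an arc gives the \emph{edge} $(\{i,j\},s)$. The set of edges is an undirected multigraph $\bar\Gamma$. Two vertices are joined by two edges exactly when both signs occur between them.

The graph $\Gamma(\cF)$ of a control family contains $(j\to i,s)$ if $s\,(f_i(x+he_j)-f_i(x))>0$ for some $f\in\cF$, $x\in\R^d$ and $h>0$. For $\cF\subset\cE$, the arcs correspond one-to-one to the fields $sE_{ij}x\in\cF$ with $i\ne j$.

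\begin{definition}\label{def:obs}
A signed graph $\Gamma$ is
\begin{enumerate}
\item \emph{reducible} if it is not strongly connected;
\item \emph{cooperative} if there is $\eta\in\{\pm1\}^d$ with $s=\eta_i\eta_j$ on every edge $(\{i,j\},s)$;
\item \emph{competitive} if there is $\eta\in\{\pm1\}^d$ with $s=-\eta_i\eta_j$ on every edge;
\item \emph{cyclic} if $d\ge3$ and $\bar\Gamma$ consists of exactly $d$ edges forming one cycle.
\end{enumerate}
It is \emph{obstructed} if it is of one of these types, and \emph{unobstructed} otherwise.
\end{definition}

A pair of vertices that carries both signs excludes the last three types, but such a pair is not necessary. Consider the loop $1\to2\to3\to4\to1$ in which only $4\to1$ is negative. It is cyclic, and it is neither cooperative nor competitive. Adding the positive arc $3\to1$ makes it unobstructed.

The next proposition is a quantitative form of the classical obstructions \cite{Smith,MPS,MPSell}. It is proved in the Appendix.

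\begin{proposition}\label{prop:obs}
Let $\cF$ be a control family with $\Gamma(\cF)$ obstructed. Then there is a signed permutation matrix $T$ with $\det T=1$ such that
\[
\|\phi-T\|_{C(K)}\ge1,\qquad \|\phi-T\|_{L^1(K)}\ge\frac2{d+1}\qquad\text{for all }\phi\in\cH(\cF).
\]
Moreover, the UIP fails already for two points.
\end{proposition}

In the uniform norm, such a family approximates $T$ no better than the zero map does.

\subsection{Main results}

Let $S_n(\Gamma)$ be the set of products of at most $n$ matrices $I+tsE_{ij}$, with $t\ge0$ and $(j\to i,s)\in\Gamma$. These matrices are the forward flows of the fields $sE_{ij}x$.

\begin{theorem}\label{th:linear}
We have $\bigcup_nS_n(\Gamma)=\SL$ if and only if $\Gamma$ is unobstructed, and in that case $S_{32d^4}(\Gamma)=\SL$. For $d\ge3$ and $\Gamma=\Gamma(\cF_\circ)$, already $S_{160d^2}(\Gamma)=\SL$.
\end{theorem}

Call the fields $E_{ii}x$ and $\ReLU$ \emph{expanding}, and call their negatives \emph{contracting}. For $\cF\subset\cE$, consider the following conditions.
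\begin{itemize}
\item[(C1)] $\Gamma(\cF)$ is unobstructed.
\item[(C2)] $\cF$ contains a constant field.
\item[(C3)] $\cF$ contains $\ReLU$ or $-\ReLU$.
\item[(C4)] $\cF$ contains a contracting field.
\item[(C5)] $\cF$ contains an expanding field.
\end{itemize}

\begin{theorem}\label{th:class}
Let $d\ge2$ and $\cF\subset\cE$.
\begin{enumerate}
\item $\cF$ has the UIP if and only if (C1)--(C3) hold.
\item $\cF$ has the $L^p$-UAP if and only if (C1)--(C4) hold.
\item $\cF$ has the $C$-UAP if and only if (C1)--(C5) hold. In that case $\cF$ simulates $\cF_2$ with factor $O(d^4)$.
\end{enumerate}
\end{theorem}

Thus every approximation rate for $\cF_2$, measured by the number of flows, passes to every subfamily of $\cE$ with the $C$-UAP. The loss does not depend on the target or on the accuracy.

We call $\cF$ \emph{strictly minimal} if it has the $C$-UAP and none of its proper subsets does.

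\begin{theorem}\label{th:min}
\leavevmode
\begin{enumerate}
\item For $d\ge3$, the sizes of the strictly minimal subfamilies of $\cE$ are exactly the integers from $d+4$ to $2d+1$. For $d=2$, they all have size $5$.
\item For $d\ge3$, the family $\cF_\circ$ of size $d+4$ simulates $\cF_2$ with factor $O(d^2)$. No subfamily of $\cE$, including $\cE$ itself, does so with a factor smaller than $d^2$.
\end{enumerate}
\end{theorem}

The graph condition is not specific to ReLU. A \emph{sign class} is a set $\mathcal W=\{W\in\R^{d\times d}:W_{ij}\in\mathcal W_{ij}\}$, where each $\mathcal W_{ij}$ is $\{0\}$, $[0,\infty)$, $(-\infty,0]$ or $\R$.

\begin{theorem}\label{th:net}
Let $d\ge2$, let $\sigma:\R\to\R$ be nondecreasing, nonaffine and Lipschitz, and let $\mathcal W$ be a sign class. With $\sigma$ acting coordinatewise, put
\[
\cF_{\mathcal W}=\{x\mapsto -x+W\sigma(x)+b:\ W\in\mathcal W,\ b\in\R^d\}.
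\]
Its graph has the arcs $(j\to i,s)$ with $i\neq j$ and $s\in\mathcal W_{ij}$. The family $\cF_{\mathcal W}$ has the $L^p$-UAP if and only if this graph is unobstructed. It has the $C$-UAP if and only if, in addition, $1\in\mathcal W_{ii}$ for some $i$.
\end{theorem}

The main work is the proof of Theorem~\ref{th:linear}, which has three steps. (i) A sign argument shows that, in each dimension $k$, a whole projective line of flags can be approached. (ii) Chains of these lines give all flags. (iii) Conjugation by diagonal matrices converts approximate control of flags into exact factorizations of matrices.

\section{Theorem proofs}\label{sec:proof}

\subsection{Reachable flags}

We need a form of Krener's theorem \cite{Krener}, whose short proof is recalled in the Appendix.

\begin{lemma}\label{lem:krener}
Let $L$ be a matrix Lie group of dimension $q$ whose Lie algebra is generated by $B_1,\dots,B_r$. The products of $q$ matrices of the form $e^{tB_a}$, $t\ge0$, fill a set with nonempty interior in $L$.
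\end{lemma}

Fix a strongly connected $\Gamma$, and write $G=\SL$, $S_n=S_n(\Gamma)$ and $n_0=d^2-1$. Since $[E_{il},E_{lj}]=E_{ij}$ for distinct $i,l,j$, the arcs generate the Lie algebra of $G$. Hence $S_{n_0}$ has nonempty interior in $G$.

Let $D\subset G$ be the group of positive diagonal matrices. Conjugation by $D$ preserves the signs of matrix entries, so it preserves $S_n$. Put
\[
\Sigma_n=S_nD=DS_n,\qquad\text{so that}\qquad\Sigma_m\Sigma_n=\Sigma_{m+n}.
\]
We use $D$ for free at first and remove it in Lemma~\ref{lem:group}.

Let $\Fl$ be the manifold of flags $F=(V_1\subset\dots\subset V_{d-1})$ in $\R^d$, where $\dim V_k=k$. The group $G$ acts transitively on it, so each map $g\mapsto gF$ is open. A permutation $\pi$ defines the coordinate flag $F_\pi$, with $V_k=\spn(e_{\pi(1)},\dots,e_{\pi(k)})$. Let $F_0$ be the flag of the identity permutation. Write $F\xrightarrow{n}F'$ if $F'$ lies in the closure of $\Sigma_nF$. By continuity, these relations compose and their labels add. The sets
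\[
R_n=\{F:\ F_0\xrightarrow{n}F\}
\]
are closed and satisfy $\Sigma_mR_n\subset R_{m+n}$.

Call a flag \emph{generic} if all Pl\"ucker coordinates of all its subspaces are nonzero. Generic flags are dense, so $S_{n_0}F$ contains one for every $F$. For real weights $w_1,\dots,w_d$ with sum zero, the matrix
\begin{equation}\label{eq:torus}
a_\lambda=\mathrm{diag}(\lambda^{w_1},\dots,\lambda^{w_d})\in D
\end{equation}
multiplies the Pl\"ucker coordinate with index set $\Lambda$ by $\lambda^{\sum_{l\in\Lambda}w_l}$. If $w_{\pi(1)}>\dots>w_{\pi(d)}$ and $F$ is generic, then $a_\lambda F\to F_\pi$ as $\lambda\to\infty$. Therefore
\begin{equation}\label{eq:route}
F\xrightarrow{n_0}F_\pi\qquad\text{for every flag $F$ and every permutation $\pi$.}
\end{equation}

The \emph{pencil} $P_k(F)$ is the projective line of flags that agree with $F$ except possibly in $V_k$. Pencils can be transported:
\begin{equation}\label{eq:transport}
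P_k(F)\subset R_n\ \text{ and }\ F\xrightarrow{m}F'\quad\Longrightarrow\quad P_k(F')\subset R_{n+m}.
\end{equation}
To see this, take $g_r\in\Sigma_m$ with $g_rF\to F'$, and write $g_rF=h_rF'$ with $h_r\in G$, $h_r\to I$. Then $h_rP_k(F')=g_rP_k(F)\subset R_{n+m}$, and $R_{n+m}$ is closed.

The last three types in Definition~\ref{def:obs} enter only through the next lemma. It is an analogue, for arbitrary orthants of an exterior power, of the sign computations in \cite{WM}.

\begin{lemma}\label{lem:sign}
Let $\Gamma$ be unobstructed and $1\le k\le d-1$. Let $\Delta$ be an alternating real function of $k$ indices that is nonzero whenever the indices are distinct. Then there are an arc $(j\to i,s)$ and a tuple $H$ of $k-1$ distinct indices, all different from $i$ and $j$, such that
\[
s\,\Delta(H,i)\,\Delta(H,j)<0.
\]
\end{lemma}

\begin{proof}
Suppose not. Then, for every edge $(\{i,j\},s)$ and every such $H$,
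\begin{equation}\label{eq:aligned}
\sgn\Delta(H,i)=s\,\sgn\Delta(H,j).
\end{equation}
Tuples $H$ exist because $k-1\le d-2$. So no pair carries both signs, and $\bar\Gamma$ is a simple connected graph.

(1) If $k=1$, then $\eta_i=\sgn\Delta(i)$ shows that $\Gamma$ is cooperative.

(2) If $k=d-1$, there are nonzero numbers $\nu_l$ with $\Delta(\pi(1),\dots,\pi(d-1))=\sgn(\pi)\nu_{\pi(d)}$ for all permutations $\pi$. The permutations $(H,i,j)$ and $(H,j,i)$ have opposite signs, so \eqref{eq:aligned} gives $s=-\sgn(\nu_i\nu_j)$. Thus $\Gamma$ is competitive.

(3) Let $2\le k\le d-2$. The graph $\bar\Gamma$ is not a cycle, and it is not a path because every signed tree is cooperative. Hence some vertex $c$ has three distinct neighbors $u_1,u_2,u_3$, joined to it with signs $s_1,s_2,s_3$. Fix a tuple $H'$ of $k-2\le d-4$ other distinct indices, and put
\[
\omega(u,v)=\sgn\Delta(H',u,v),\qquad \alpha_a=s_a\,\omega(u_a,c).
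\]
For $a\ne b$, apply \eqref{eq:aligned} to the edge $\{c,u_b\}$ with $H=(H',u_a)$. This gives $\omega(u_a,u_b)=s_b\,\omega(u_a,c)$, that is, $s_as_b\,\omega(u_a,u_b)=\alpha_a$. Since $\omega$ is antisymmetric, $\alpha_a=-\alpha_b$ whenever $a\neq b$. Three signs cannot be pairwise opposite, so this case is also impossible.
\end{proof}

\begin{lemma}\label{lem:flags}
If $\Gamma$ is unobstructed, then $R_N=\Fl$ for $N=\binom d2(2n_0+1)$.
\end{lemma}

\begin{proof}
Fix $k$ and a generic flag $F\in R_{n_0}$. Apply Lemma~\ref{lem:sign} to the Pl\"ucker coordinates $\Delta$ of its $k$-dimensional subspace, and choose a permutation $\pi$ that begins with $(H,j,i)$. The pencil $P_k(F_\pi)$ consists of flags $F(r)$, $r\in\R\cup\{\infty\}$. For finite $r$, the $k$-dimensional subspace of $F(r)$ is spanned by $e_j+re_i$ and the vectors $e_l$, $l\in H$.

In \eqref{eq:torus}, choose weights that decrease strictly along $\pi$, except for the single tie $w_j=w_i$. For $m\ne k$, the only $m$-element set of largest weight is $\{\pi(1),\dots,\pi(m)\}$. For $m=k$ there are two such sets, $H\cup\{j\}$ and $H\cup\{i\}$. Hence
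\[
a_\lambda F\longrightarrow F(r_0),\qquad r_0=\frac{\Delta(H,i)}{\Delta(H,j)},\qquad sr_0<0.
\]
The group $D$ multiplies $r_0$ by arbitrary positive numbers, so $F(r)\in R_{n_0}$ whenever $sr<0$. Also
\[
(I+tsE_{ij})F(r)=F(r+ts).
\]
One more factor therefore gives every real $r$, and taking the closure yields $P_k(F_\pi)\subset R_{n_0+1}$. By \eqref{eq:route} and \eqref{eq:transport}, $P_k(F_0)\subset R_{2n_0+1}$. A second use of \eqref{eq:transport} gives, for all $k$ and $m$,
\begin{equation}\label{eq:step}
F'\in R_m\quad\Longrightarrow\quad P_k(F')\subset R_{m+2n_0+1}.
\end{equation}

By the Bruhat decomposition, any two flags arise from two orderings of one basis. The orderings differ by at most $\binom d2$ adjacent transpositions, and each transposition changes a single subspace. Thus at most $\binom d2$ applications of \eqref{eq:step} lead from $F_0$ to any flag.
\end{proof}

\subsection{Proof of Theorem~\ref{th:linear} (the first part)}

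\begin{lemma}\label{lem:group}
If $\Gamma$ is strongly connected and $R_N=\Fl$, then $S_{32m}=G$ for $m=N+2n_0$.
\end{lemma}

\begin{proof}
Let $U^+$ and $U^-$ be the groups of upper and lower triangular matrices with unit diagonal.

(1) \emph{Triangular interior points.} Let $O=\inter S_{n_0}$ and let $F$ be any flag. By \eqref{eq:route}, the set $\Sigma_{N+n_0}F$ is dense, so it meets the open set $O^{-1}F$. Hence $F$ is fixed by an element of the open set $O\Sigma_{N+n_0}\subset\Sigma_m$. Taking for $F$ the flag $F_0$ and then the reversed coordinate flag, we find an upper and a lower triangular matrix in $\inter\Sigma_m$. Their squares have positive diagonals. After multiplying the squares by elements of $D$, we obtain $u\in U^+$ and $v\in U^-$ in $\inter\Sigma_{2m}$.

(2) \emph{The identity is an interior point.} Let $a=a_\lambda$ with $w_1>\dots>w_d$. As $\lambda\to\infty$, both $a^{-1}u^{-1}a$ and $av^{-1}a^{-1}$ tend to $I$. So, for large $\lambda$, the matrices
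\[
u'=(av^{-1}a^{-1})\,u,\qquad v'=(a^{-1}u^{-1}a)\,v
\]
lie in $\inter\Sigma_{2m}$. Direct multiplication gives $u'av'a^{-1}=I$. Hence $I\in\inter\Sigma_{4m}$.

(3) \emph{All matrices, up to $D$.} Every element of $U^\pm$ has $D$-conjugates arbitrarily close to $I$, and $\Sigma_{4m}$ is invariant under conjugation by $D$. Thus $U^\pm\subset\Sigma_{4m}$. Every real matrix of determinant one belongs to $U^-U^+U^-U^+$ \cite{Strang}, so $S_{16m}D=G$.

(4) \emph{Removing $D$.} By (3), $S_{16m}$ contains a monomial matrix $c$ whose underlying permutation is a $d$-cycle. The map $b\mapsto bcb^{-1}c^{-1}$ sends $D$ onto $D$. Indeed, in logarithmic coordinates it is the identity minus a cyclic shift, which is invertible on the vectors with sum zero. Therefore $Dc=\{bcb^{-1}:b\in D\}\subset S_{16m}$, and
\[
G=Gc=S_{16m}Dc\subset S_{32m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear} (the first part)]
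If $\Gamma$ is obstructed, apply Proposition~\ref{prop:obs} to the fields $sE_{ij}x$ given by its arcs. The resulting matrix $T\in G$ lies in no $S_n$. If $\Gamma$ is unobstructed, Lemmas~\ref{lem:flags} and~\ref{lem:group} apply with $N+2n_0\le d^4-d^3+2d^2\le d^4$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:linear} (the second part)}

\begin{proof}
The arcs of $\Gamma(\cF_\circ)$ are $(l\to l+1,+1)$ for $l<d$, together with $(d\to1,\pm1)$. By Lemma~\ref{lem:group}, it suffices to show that $R_{3d^2}=\Fl$. Scalars act trivially on flags, so all positive diagonal matrices may be used for free. Let $Y=\spn(e_1,\dots,e_{d-1})$, and let $\Fl(Y')$ denote the set of flags whose hyperplane is $Y'$.

(1) \emph{Changing signs inside $Y$.} Given an arc $(j\to i,s)$, apply $I+tsE_{ij}$ and then divide coordinates $i$ and $j$ by $t$. As $t\to\infty$, this tends to the singular matrix with $e_j\mapsto se_i$ and $e_i\mapsto0$ that fixes the other $e_l$. Apply these limit matrices in the order
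\[
d-1\to d,\quad d-2\to d-1,\quad\dots,\quad1\to2,\quad d\to1.
\]
On $Y$, their product acts by $e_l\mapsto e_{l+1}$ for $l\le d-2$ and $e_{d-1}\mapsto\pm e_1$, with a sign of our choice. Hence $d-1$ such sweeps can act on $Y$ as $J=\mathrm{diag}(1,-1,1,\dots)$. The limit is injective on $Y$, so the images of any flag in $\Fl(Y)$ converge. We obtain
\begin{equation}\label{eq:J}
F\xrightarrow{d(d-1)}JF\qquad\text{for all }F\in\Fl(Y).
\end{equation}

(2) \emph{All flags inside $Y$.} Let $U$ be the group of lower triangular matrices with unit diagonal that preserve $Y$. Its dimension is $q=\binom{d-1}2$. Let $Q\subset S_q$ be the set of products of $q$ matrices $I+tE_{l+1,l}$ with $t\ge0$ and $l\le d-2$. By Lemma~\ref{lem:krener}, $QQ^{-1}$ is a neighborhood of $I$ in $U$. It is invariant under conjugation by $D$, so it equals $U$. Since $Q^{-1}=JQJ$ and $JF_0=F_0$, relation \eqref{eq:J} gives
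\[
UF_0=QJQF_0\subset R_{2q+d(d-1)}\subset R_{2d^2}.
\]
The orbit $UF_0$ is dense in $\Fl(Y)$, so $\Fl(Y)\subset R_{2d^2}$.

(3) \emph{Moving $Y$.} The matrix $I+tsE_{ij}$ changes the normal vector $\nu$ of a hyperplane to $\nu-ts\nu_ie_j$. If $\nu_i\ne0$, one factor can therefore give $\nu_j$ the sign of $-s\nu_i$. Start from $\nu=e_d$ and make all entries nonzero with $d-1$ factors. Then treat $l=1,\dots,d$ in turn. Choose the sign of $\nu_d$ with one of the two arcs $d\to1$, and propagate it to $\nu_{d-1},\dots,\nu_l$. This gives $\nu_l$ either sign without changing $\nu_1,\dots,\nu_{l-1}$.

Every sign vector is thus reached with at most $d-1+d(d+1)/2\le d^2$ factors, and diagonal matrices adjust the absolute values. Since $g\Fl(Y)=\Fl(gY)$, the closed set $R_{3d^2}$ contains all generic flags. Hence it equals $\Fl$.
\end{proof}

\subsection{Shears}

A \emph{shear} is a map $x\mapsto x+h(x_j)e_i$ with $i\ne j$ and $h$ continuous. The next lemma uses the familiar method of moving the cells of a grid \cite{LLS,RZ}, arranged so that volume is never expanded.

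\begin{lemma}\label{lem:shear}
Suppose that $\Hbar(\cF)$ contains all shears.
\begin{enumerate}
\item If $x^1,\dots,x^m$ are distinct and $z^1,\dots,z^m$ have distinct second coordinates, then some map in $\Hbar(\cF)$ sends each $x^r$ to $z^r$.
\item If $\Hbar(\cF)$ also contains $\lambda I$ for all $0<\lambda<1$, then $\cF$ has the $L^p$-UAP.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_1,\dots,Q_m\subset[-M,M]^d$ be distinct closed boxes, possibly points, whose sides in each direction are pairwise equal or disjoint. Let $b^r$ be vectors such that the boxes $Q_r+b^r$ have disjoint projections on the second axis. We construct a composition $\Psi$ of shears with $\Psi(x)=x+b^r$ on $Q_r$.

For each $l\ge2$, number the distinct sides in direction $l$ by integers from $0$ to $m-1$. Let $h_l$ equal $3Mm^l$ times this number on each side, and add $\sum_{l\ge2}h_l(x_l)$ to $x_1$. Two boxes either have the same sides for all $l\ge2$, or are shifted by amounts that differ by at least $3M$. In both cases their projections on the first axis are now disjoint. Shears depending on $x_1$ can then add $b^r_l$ to coordinate $l\ge2$ of the $r$th box. After that the projections on the second axis are disjoint, and a shear depending on $x_2$ corrects the first coordinates.

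Each function used can be chosen bounded by the largest absolute value prescribed for it. So $\sup_x\|\Psi(x)-x\|$ is bounded in terms of $d$, $m$, $M$ and the $b^r$ alone.

Statement 1 is the case $Q_r=\{x^r\}$. For statement 2, let $\psi$ be a continuous target, let $\Omega\subset[-M,M]^d$, and let $\varepsilon>0$. Cut the cube into a fine regular grid of cells $C_r$. Choose vectors $y^r$ with distinct second coordinates such that $\|\psi-y^r\|\le\varepsilon$ on $C_r$. Take $\lambda\in(0,1)$ so small that $\lambda M\le\varepsilon$ and the second coordinates of the vectors $b^r=y^r/\lambda$ are more than $2M$ apart.

Let $Q_r$ be $C_r$ shrunk about its center by a factor $\theta<1$. On $Q_r$ we have $\lambda\Psi(x)=y^r+\lambda x$, so $\|\lambda\Psi-\psi\|\le2\varepsilon$ there. On the rest of the cube, the error is bounded independently of $\theta$. The measure of that rest tends to zero as $\theta\to1$, which proves the claim.
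\end{proof}

\subsection{Proof of Theorem~\ref{th:class}}

\begin{proof}
(1) \emph{Necessity.} Proposition~\ref{prop:obs} shows that all three properties require (C1). Without (C2), every $\phi\in\cH(\cF)$ satisfies $\phi(x/2)=\phi(x)/2$. This rules out the UIP. The identity also passes to $L^p(K)$ limits, and $x\mapsto x+e_1$ violates it. Without (C3), all maps in $\cH(\cF)$ are affine, and all three properties fail.

The flows of $\cE$ are piecewise affine bijections. Their Jacobian determinants are at least $1$ unless the field is contracting, and at most $1$ unless it is expanding. Without (C4), the set $\{x:\|\phi(x)\|\le3/4\}$ therefore has measure at most $(3/2)^d$. So $\|\phi(x)-x/2\|\ge1/4$ on a subset of $K$ of measure at least $2^d-(3/2)^d$, and both UAPs fail.

Without (C5), no map in $\cH(\cF)$ increases volume. Suppose that $\|\phi(x)-2x\|\le1/2$ on $K$. For $y\in\frac32K$, the map $x\mapsto(y+2x-\phi(x))/2$ sends $K$ into itself. By Brouwer's theorem it has a fixed point, at which $\phi(x)=y$. Thus $\phi(K)\supset\frac32K$, a contradiction. So the $C$-UAP fails.

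(2) \emph{Basic maps.} From now on assume (C1)--(C3). Let $\ell$ satisfy $S_\ell(\Gamma(\cF))=G$. By Theorem~\ref{th:linear}, we can take $\ell\le32d^4$. Call a map \emph{available at cost $n$} if on each compact set it agrees with an element of $\cH_n(\cF)$. Costs add under composition.

The group $G$ is transitive on nonzero vectors. By (C2), every map $x\mapsto gx+b$ with $g\in G$ is therefore available at cost $2\ell+1$. For $\Lambda\subset\{1,\dots,d\}$ and $\mu>0$, let $\rho_{\Lambda,\mu}$ multiply by $\mu$ those coordinates $x_l$, $l\in\Lambda$, that are positive. Choose $\kappa=\pm1$ with $\kappa\,\ReLU\in\cF$. Its flow is $\rho_{\{1,\dots,d\},\mu}$ with $\mu=e^{\kappa t}$.

Before applying this flow, we can translate a compact set so that the coordinates outside $\Lambda$ are negative, or so that all coordinates are positive. After a second translation, we find that
\begin{equation}\label{eq:basic}
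\rho_{\Lambda,\mu}\ \text{ and }\ \mu I\quad\text{are available at cost $O(\ell)$ whenever }\mu=e^{\kappa t},\ t\ge0.
\end{equation}

(3) \emph{Uniform approximation.} Assume (C4) and (C5). The flows of the diagonal fields in $\cF$ and the maps $\mu I$ in \eqref{eq:basic} realize every positive determinant. So every OP affine map is available at cost $O(\ell)$.

It remains to obtain the flow of $-\kappa\,\ReLU$, for which we use the reflection argument of \cite[Lemma~2]{DC}. For a proper subset $\Lambda$, choose a diagonal sign matrix $g\in G$ equal to $-1$ on $\Lambda$. Applying $g\circ\rho_{\Lambda,\mu}\circ g$ and then dividing the coordinates in $\Lambda$ by $\mu$ gives $\rho_{\Lambda,1/\mu}$. Two complementary nonempty sets $\Lambda$ give the desired flow. Thus $\cF$ simulates $\cF_2$ with factor $O(\ell)$, and it inherits the $C$-UAP.

(4) \emph{$L^p$ approximation.} Assume only (C1)--(C3) again. Conjugate $\rho_{\{1\},\mu}$ by $I+we_1^\top$ with $w_1=0$, and then by a translation. This shows that
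\[
\theta_{\beta,u}(x)=x+(x_1-\beta)_+\,u
\]
is available for every $\beta\in\R$ and every $u$ in the open slab $\mathcal U=\{u:0<\kappa u_1<1\}$. Passing to the limit, $\theta_{\beta,ce_2}\in\Hbar(\cF)$ for all $c\in\R$. Compositions of these maps approximate every shear $x+h(x_1)e_2$, and conjugation by signed permutation matrices in $G$ gives all shears. Under (C4), the maps $\lambda I$ with $0<\lambda<1$ are available as in (3). Lemma~\ref{lem:shear} then gives the $L^p$-UAP.

(5) \emph{Interpolation.} As in \cite{CD}, we combine approximation with an openness argument, but here the family need not be symmetric. After applying an element of $G$ to the targets and relabeling, we may choose numbers $\beta_r$ with $\beta_1<y^1_1<\beta_2<y^2_1<\dots<\beta_m<y^m_1$. For small $\mathbf u=(u^1,\dots,u^m)\in(\R^d)^m$, put
\[
\Theta_{\mathbf u}=\theta_{\beta_m,u^m}\circ\dots\circ\theta_{\beta_1,u^1}.
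\]
The inverse of $\theta_{\beta,u}$ is $\theta_{\beta,-u/(1+u_1)}$. No target lies on a hyperplane $x_1=\beta_r$, so the map $\mathbf u\mapsto(\Theta_{\mathbf u}^{-1}(y^r))_{r\le m}$ is smooth near $0$. Its derivative at $0$ is
\[
\mathbf u\longmapsto\Big(-\sum_{q\le r}(y_1^r-\beta_q)\,u^q\Big)_{r\le m},
\]
which is block triangular and invertible. Since $0$ lies in the closure of the open set $\mathcal U^m$, there is a nonempty open set $\mathcal Z$ of tuples, each of which is sent exactly to $(y^r)_r$ by some available map.

The set $\mathcal Z$ contains a tuple with distinct second coordinates. By (4) and Lemma~\ref{lem:shear}, a map in $\Hbar(\cF)$ sends $(x^r)_r$ into $\mathcal Z$. As $\mathcal Z$ is open, so does a map in $\cH(\cF)$. This proves the UIP.
\end{proof}

\subsection{Proof of Theorem~\ref{th:min}}

\begin{lemma}\label{lem:arcs}
Every unobstructed graph $\Gamma$ has an unobstructed spanning subgraph with at most $2d-2$ arcs.
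\end{lemma}

\begin{proof}
Suppose first that $\Gamma$ has a directed cycle of length $r\ge3$. Starting from it, repeatedly attach a directed path that leaves the current vertex set and returns to it. A path through $q\ge1$ new vertices uses $q+1\le2q$ arcs. We obtain a strongly connected spanning subgraph $\Gamma_0$ with at most $2d-r$ arcs.

Now make up to three additions. If the current graph is cooperative, its vector $\eta$ is unique up to sign, so we can add an arc of $\Gamma$ that violates it. Next, do the same if the current graph is competitive. Finally, if it is cyclic, add an arc of $\Gamma$ that gives a new edge. The result is unobstructed.

Each addition creates a new edge, and a graph with more than $d$ edges is not cyclic. As $\bar\Gamma_0$ has at least $d-1$ edges, at most two additions occur. This settles $r\ge4$. If $r=3$, then $\bar\Gamma_0$ contains a triangle. So it has at least $d$ edges and is not both cooperative and competitive, and at most one addition occurs.

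Suppose now that all directed cycles have length two. Then every arc has a reverse arc, and the adjacent pairs form a tree. Since $\Gamma$ is not cooperative, some pair carries both signs. On that pair choose two opposite arcs with different signs, and on each other pair choose any two opposite arcs. These $2d-2$ arcs form an unobstructed graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:min}]
(1) Condition (C1) concerns only the off-diagonal linear fields, and (C2)--(C5) concern only the other fields. A minimal set satisfying (C2)--(C5) has three elements: a constant, a contracting and an expanding field, with at least one of the last two nonlinear. So the sizes in question are the numbers of arcs of the minimal unobstructed graphs, increased by three.

By Lemma~\ref{lem:arcs}, such a graph has at most $2d-2$ arcs. A strongly connected graph has at least $d$ arcs, with equality only for a directed cycle. This gives size $5$ for $d=2$. For $d\ge3$ a directed cycle is obstructed, so at least $d+1$ arcs are needed.

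To attain all values in between, let $2\le r\le d-1$. Take a directed cycle on $1,\dots,r$, and add both arcs between $l$ and $l+1$ for $r\le l<d$. Make $d\to d-1$ negative and all other arcs positive. This graph is unobstructed, and each of its $2d-r$ arcs is needed for strong connectivity.

(2) For $\cF_\circ$, step (3) of the proof of Theorem~\ref{th:class} applies with $\ell=160d^2$.

For the lower bound, let $n<d^2$. A map in $\cH_n(\cE)$ is piecewise affine. On each piece its linear part is $e^{t_nB_n}\cdots e^{t_1B_1}$, where the $B_i$ come from a fixed finite set of matrices. These linear parts lie in finitely many smooth images of $\R^n$, hence in a null subset of $\R^{d\times d}$. But the matrices $e^B\in\cH_1(\cF_2)$, $B\in\R^{d\times d}$, cover a neighborhood of $I$. So one of them agrees on $K$ with no map in $\cH_n(\cE)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:net}}

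The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:cone}
Let $\sigma:\R\to\R$ be Lipschitz and nonaffine. The convex cone generated by the affine functions and the functions $a^{-1}\sigma(ay+\beta)$, with $a\ne0$ and $\beta\in\R$, is dense in $C(\R)$ for locally uniform convergence.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:net}]
The graph condition is necessary by Proposition~\ref{prop:obs}. Suppose that no diagonal entry may be positive. Then the mollifications of the fields in $\cF_{\mathcal W}$ have negative divergence. By Liouville's formula, every map in $\Hbar(\cF_{\mathcal W})$ is a locally uniform limit of volume-decreasing maps. The fixed point argument in the proof of Theorem~\ref{th:class} then excludes $x\mapsto2x$.

For sufficiency, let $\cL$ be the set of Lipschitz fields whose forward flows all lie in $\Hbar(\cF_{\mathcal W})$. By the product formula and continuous dependence \cite[Lemmas~4 and~6]{DC}, $\cL$ is a convex cone that contains every Lipschitz locally uniform limit of its elements. It is also invariant under conjugation by any affine map that lies in $\Hbar(\cF_{\mathcal W})$ together with its inverse.

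The cone $\cL$ contains $-x$. Scaling up $W$ or $b$ and normalizing shows that it contains all constant fields and all fields $s\sigma(x_j)e_i$ with $s\in\mathcal W_{ij}$. Hence it contains their translates.

(1) \emph{Linear fields.} Put $m(r)=\sigma(r)-\sigma(-r)$. For large $r$, define
\[
\sigma_r(y)=\frac1{m(r)}\int_{-r}^r\big(\sigma(y+\beta)-\sigma(\beta)\big)\,d\beta .
\]
Then $s\sigma_r(x_j)e_i\in\cL$ and $\sigma_r(0)=0$. For $|y|\le r$,
\[
\frac{m(r-|y|)}{m(r)}\le\sigma_r'(y)\le\frac{m(r+|y|)}{m(r)}.
\]
The function $m$ is nondecreasing, Lipschitz and eventually positive. Whether its limit is finite or infinite, both bounds tend to $1$ locally uniformly in $y$. Thus $sE_{ij}x\in\cL$ whenever $s\in\mathcal W_{ij}$, including the case $i=j$. By Theorem~\ref{th:linear}, $G\subset\Hbar(\cF_{\mathcal W})$, so $\cL$ contains all traceless affine fields.

(2) \emph{Shears.} Take an arc $(j\to i,s)$. Conjugate $s\sigma(x_j+\beta)e_i$ by the diagonal matrix with entry $a$ at $j$, entry $1/a$ at $i$, and ones elsewhere. The result is a positive multiple of $sa^{-1}\sigma(ax_j+\beta)e_i$. By Lemma~\ref{lem:cone}, $h(x_j)e_i\in\cL$ for every Lipschitz $h$. After conjugating and taking limits, all shears lie in $\Hbar(\cF_{\mathcal W})$. The flow of $-x$ supplies the maps $\lambda I$ with $0<\lambda<1$, so Lemma~\ref{lem:shear} gives the $L^p$-UAP.

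(3) \emph{A positive diagonal entry.} If $1\in\mathcal W_{ii}$, then $\cL$ contains $E_{ii}x$, $-x$ and the traceless affine fields. Hence $\cF_0\subset\cL$. Conjugating $\sigma(x_i)e_i$ gives $a^{-1}\sigma(ax_i+\beta)e_i\in\cL$ for all $a\ne0$ and all $\beta$. By Lemma~\ref{lem:cone}, $\pm(x_i)_+e_i\in\cL$. Conjugation by signed permutation matrices in $G$ gives the same for every index. Summing, we get $\cF_2\subset\cL$, and the $C$-UAP follows.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The basis families and real-valued controls}\label{sec:real}

Corollary~2 of \cite{DC} asserts the $C$-UAP for $\cF_1^*$ and for $\cF_2^*=\cF_1^*\cup\{-\ReLU\}$. With nonnegative times, as in the definition of $\cH$ there and here, this is not correct. Both families have cooperative graphs, so Proposition~\ref{prop:obs} applies. For $d\ge2$ the assertion is true once the negatives of the affine fields are included, which is presumably what was intended. Theorem~3 of \cite{DC}, on which we rely, is not affected.

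Real-valued controls correspond to symmetric families. For these, the last three types in Definition~\ref{def:obs} cannot occur in a strongly connected graph. Theorem~\ref{th:class} and the product formula therefore give the following result.

\begin{corollary}
Let $d\ge2$ and $\mathcal G\subset\cF_1^*$. The flow maps of $\dot x=\sum_{f\in\mathcal G}u_f(t)f(x)$, with real piecewise constant controls, approximate all OP diffeomorphisms uniformly on compact sets if and only if $\Gamma(\mathcal G)$ is strongly connected and $\mathcal G$ contains $\ReLU$ and a constant field. The least possible number of controls is $d+2$.
\end{corollary}

The corresponding system in \cite[Corollary~3]{DC} has $d^2+d+1$ controls.

\subsection{Dale's law}

Under Dale's law, all outgoing weights of a neuron have the same sign; see \cite{HS} for its effect on computation and learning. Theorem~\ref{th:net} decides universality for every such wiring, provided that weights and biases may vary in time and have no bound on their size. For instance, a strongly connected network is $L^p$-universal as soon as one excitatory and one inhibitory neuron are connected in both directions. It is uniformly universal if, in addition, some excitatory neuron is connected to itself.

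\subsection{Scope of the bounds}

The lower bounds in Theorem~\ref{th:min} concern subfamilies of $\cE$. They do not apply to arbitrary fields. For example, five polynomial fields with real controls suffice for interpolation in every dimension $d\ge2$ \cite{CLT}, and two fields generate the Lie algebra of polynomial fields \cite{Bel}. Our simulation factors count flows and do not bound their durations. We do not know whether the general factor $O(d^4)$ can always be reduced to $O(d^2)$.

\section{Conclusion}\label{sec:concl}

For $d\ge2$, we classified the subfamilies of $\cE$ that are universal for interpolation, $L^p$ approximation and uniform approximation. Beyond connectivity, the only obstructions coming from the off-diagonal signs are the cooperative, competitive and cyclic ones. For $d\ge3$, the affine--ReLU family of Duan and Cai can be cut down to $d+4$ signed basis fields and no further without losing the $C$-UAP. At that size, the worst-case cost of simulating it can still be of the same order as with all of $\cE$.

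\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:obs}}

\begin{proof}
For $\xi\in\{\pm1\}^d$, let $O_\xi=\{z:\xi_lz_l\ge0\text{ for all }l\}$. We find $T$, a sign vector $\xi$, and a map $x\mapsto x'$ that negates a nonempty set of coordinates, such that
\begin{equation}\label{eq:gap}
\|\phi(x)-Tx\|+\|\phi(x')-Tx'\|\ge2\min_l|x_l|\qquad(x\in O_\xi,\ \phi\in\cH(\cF)).
\end{equation}
Taking $x=\xi$ gives the uniform bound and the failure of interpolation. Integrating over $K\cap O_\xi$ gives the $L^1$ bound.

(1) Let $\Gamma(\cF)$ be reducible. Some nonempty proper set $\Lambda$ of vertices receives no arc from outside. For $i\in\Lambda$, the components $f_i$, and hence the components $\phi_i$, depend only on the coordinates in $\Lambda$. Fix $i\in\Lambda$ and $j\notin\Lambda$. Choose $T$ with $(Tx)_i=x_j$, and obtain $x'$ by negating $x_j$. Then $\phi_i(x)=\phi_i(x')$, and \eqref{eq:gap} holds for any $\xi$.

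(2) Let $\Gamma(\cF)$ be strongly connected. Say that $\xi$ \emph{violates} the edge $(\{i,j\},s)$ if $s\xi_i\xi_j=-1$. A \emph{move} along the arc $(j\to i,s)$ replaces $\xi_i$ by $s\xi_j$. (These are the transitions of a signed voter model. Bipartite graphs and cycles are well-known exceptional cases for the antivoter model \cite[Ch.~14]{AF}.) Define $\Xi$ as the set of sign vectors that violate
\begin{itemize}
\item no edge, in the cooperative case;
\item fewer than all edges, in the competitive case;
\item at most one edge, in the cyclic case.
\end{itemize}
In each case $\Xi$ is nonempty and proper. For a cycle, this holds because any $d-1\ge2$ edges can be violated or satisfied at will. The set $\Xi$ is also closed under moves. Indeed, a move changes $\xi$ only if its edge is violated, and it then makes that edge satisfied. On a cycle it affects only one other edge.

Let $Z=\bigcup_{\xi\in\Xi}O_\xi$. Take $f\in\cF$ with Lipschitz constant $L$, and consider the step $x\mapsto x+hf_i(x)e_i$ with $h>0$ and $hL<1$. It changes only the $i$th coordinate of a difference $z=x-y$. Passing from $y$ to $x$ one coordinate at a time, we can write the new value as
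\[
(1+ha_i)z_i+h\sum_{j\ne i}a_jz_j .
\]
Here $|a_i|\le L$, and $(j\to i,\sgn a_j)$ is an arc whenever $j\ne i$ and $a_j\ne0$. Suppose that $z\in O_\xi$ with $\xi\in\Xi$, and that the new difference is not in $O_\xi$. Then $\xi_ia_jz_j<0$ for some $j\ne i$, so the move along the corresponding arc flips $\xi_i$. Hence the new difference is still in $Z$.

Flows are limits of compositions of such steps \cite[Lemma~5]{DC}, and $Z$ is closed. Therefore $x-y\in Z$ implies $\phi(x)-\phi(y)\in Z$ for all $\phi\in\cH(\cF)$.

Choose $\xi\in\Xi$ and $\zeta\notin\Xi$. Let $T=\mathrm{diag}(\zeta)P\,\mathrm{diag}(\xi)$, where the permutation matrix $P$ is chosen so that $\det T=1$, and let $x'=-x$. For $x\in O_\xi$, the vector $\phi(x)-\phi(x')$ is not in the interior of $O_\zeta$. The vector $Tx-Tx'$ lies in $O_\zeta$, and all its coordinates have absolute value at least $2\min_l|x_l|$. This proves \eqref{eq:gap}.
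\end{proof}

\subsection{Proof of Lemma~\ref{lem:krener}}

\begin{proof}
We show by induction on $m\le q$ that the products of $m$ factors contain an $m$-dimensional submanifold $M_m$. Start with $M_0=\{I\}$, and let $m<q$. If all the fields $g\mapsto B_ag$ were everywhere tangent to $M_m$, their iterated brackets would be too. These brackets span a space of dimension $q$ at every point, which is impossible. So some $B_ag_0$ is not tangent to $M_m$ at some $g_0\in M_m$. The map $(t,g)\mapsto e^{tB_a}g$ is then an embedding near $(0,g_0)$ in $\R\times M_m$. Restricting it to $t>0$ gives $M_{m+1}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cone}}

\begin{proof}
We adapt the classical argument by mollification and differentiation in the weight \cite{Leshno}. If the cone is not dense, the Hahn--Banach theorem gives a nonzero, compactly supported signed measure $\mu$ that is nonnegative on it. Let $\mu_k=\int y^k\,d\mu$ be its first nonzero moment. Then $k\ge2$, because the cone contains all affine functions.

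Let $\tau$ be a nonaffine convolution of $\sigma$ with a nonnegative smooth bump function. For each $\beta$, Taylor's formula gives
\[
0\le\int a^{-1}\tau(ay+\beta)\,d\mu(y)=\frac{\mu_k}{k!}\,\tau^{(k)}(\beta)\,a^{k-1}+O(|a|^k)\qquad(a\to0).
\]
If $k=2$, using both signs of $a$ gives $\tau''=0$. If $k\ge3$, positive $a$ shows that $\mu_k\tau^{(k-2)}$ is convex. It is bounded because $\sigma$ is Lipschitz, so it is constant. Then $\tau$ is a Lipschitz polynomial. In both cases $\tau$ is affine, a contradiction.
\end{proof}

\end{document}
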